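# A Short Proof for Verification Based Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Explore-Verify theorem of Karnin (NIPS 2016), which shows that when the failure probability is small, finding the best arm of a stochastic Multi-Armed Bandit (MAB) costs little more than verifying it. We give a simpler proof, for the same algorithm under the same assumptions. It rests on one inequality: reaching a round is at most twice as likely as stopping in it. Hence the run has at most two rounds in expectation and, by concavity, its expected cost is at most twice the cost bound of the second round. The proof needs no tail estimate and sums no numerical series. It also gives explicit constants.

## 1 Introduction

In a stochastic MAB problem a player repeatedly queries arms and receives noisy feedback about their values. The goal in best arm identification is to name an optimal arm with probability at least $1-\delta$ using few queries. For structured problems, such as linear, unimodal or dueling bandits, checking a proposed answer can be far cheaper than finding it. In a unimodal bandit, for example, it suffices to compare the candidate with its neighbors.

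Karnin [4] turned this into a general reduction. An explorer proposes a candidate, with a moderate failure probability $\kappa$. A verifier tests the candidate at high confidence, and the two alternate until a candidate is accepted. The main theorem of that paper [4, Theorem 3] bounds the error probability and the expected query complexity of this loop. All of the paper's applications go through it.

The original proof is elementary and consists of two separate arguments. Correctness comes from summing the verifier's failure probabilities $\delta/(2r^2)$ over all rounds $r$. The query bound comes from proving that the number of rounds has a geometric tail, and then splitting and estimating a series of growing costs against that tail. We replace both arguments by a comparison, within a single round, of the probability of reaching it with the probability of stopping in it. The stopping probabilities add up to at most one, so there is no series left to estimate. Table 1 compares the two proofs.

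**Related Works:** The closest work is [4], which contains the only earlier proof of the theorem that we know of. The definitions, the algorithm, the asymptotic bounds and the one-round estimates of cost and stopping probability all come from there. The framework is surveyed in [2]. Li and Cheung [5] use a related alternation for finding an arm above a threshold, with an analysis specific to that problem.

Repeating a randomized algorithm until its answer passes a check is the textbook conversion from Monte Carlo to Las Vegas algorithms [6, Exercise 1.3]. There the check never errs and every round has the same cost bound. Our key inequality is a lower bound on the *hazard rate* of the stopping round, a standard notion in reliability theory [1, 3]. Weighting each round by the probability of reaching it is the usual way to prove Wald's identity, and is also done in [4]. These tools are classical. Our contribution is to notice that, together with Jensen's inequality, they give the whole theorem in a few lines.

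## 2 Formulation of the Problem

An instance consists of a set of arms $\mathcal K$, at least one of which is optimal, and a stochastic oracle that answers queries. The form of a query does not matter here. It may be a single arm or, as in dueling bandits, a pair of arms.

An *advice vector* $\theta$ consists of a candidate arm and possibly further information, such as estimates of reward gaps. Each application specifies which advice vectors are sufficiently accurate. We call these *good* and the others *bad*. The candidate of a good vector is always optimal, while that of a bad vector may or may not be.

As in [4], each call to a subroutine uses fresh samples and returns almost surely. Its guarantees therefore hold conditionally on everything that happened before the call. All logarithms are natural.

## 3 Boosting Exploration by Verification

The reduction uses two subroutines. Their costs are described by instance dependent quantities $H_{\text{explore}},H_{\text{verify}}>0$, which the algorithm need not know.

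**Definition 1.** Given $\kappa$, *FindBestArm* returns an advice vector that is good with probability at least $1-\kappa$. It makes at most $H_{\text{explore}}\log(1/\kappa)$ queries in expectation.

**Definition 2.** Given $\delta$ and an advice vector $\theta$, *VerifyBestArm* accepts or rejects, subject to the following guarantees.

1. If the candidate of $\theta$ is suboptimal, it accepts with probability at most $\delta$.
2. If $\theta$ is good, it rejects with probability at most $\delta$.
3. Its expected number of queries is at most $H_{\text{verify}}\log(1/\delta)$ for good $\theta$, and at most $H_{\text{explore}}\log(1/\delta)$ for bad $\theta$.

**Algorithm 1** (Explore-Verify [4]). Given $\delta$ and $\kappa$, for $r=1,2,\dots$:

1. Obtain $\theta$ from *FindBestArm* with parameter $\kappa$.
2. Run *VerifyBestArm* on $\theta$ with parameter $\delta/(2r^2)$. If it accepts, stop and return the candidate of $\theta$.

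The following is Theorem 3 of [4], with explicit constants.

**Theorem 3.** *Let $0<\delta,\kappa\le 1/3$. Algorithm 1 stops almost surely, and returns an optimal arm with probability at least $1-\kappa\delta\ge 1-\delta$. Its expected number of queries is at most*

$$2H_{\text{explore}}\log(1/\kappa)+2\left(H_{\text{verify}}+\kappa H_{\text{explore}}\right)\log(8/\delta).$$

*Since $\log(8/\delta)\le 3\log(1/\delta)$, this is*

$$O\big(H_{\text{explore}}\log(1/\kappa)+(H_{\text{verify}}+\kappa H_{\text{explore}})\log(1/\delta)\big).$$

Two choices of $\kappa$ are proposed in [4]. The first ensures $\kappa H_{\text{explore}}\le H_{\text{verify}}$, and the second ensures $\kappa\log(8/\delta)\le 3$. Substituting them gives the following.

**Corollary 4.** *For $\kappa=\min\{1/3,\,H_{\text{verify}}/H_{\text{explore}}\}$, the expected number of queries is at most*

$$2H_{\text{explore}}\log\max\{3,\,H_{\text{explore}}/H_{\text{verify}}\}+4H_{\text{verify}}\log(8/\delta).$$

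*For $\kappa=\min\{1/3,\,1/\log(1/\delta)\}$, it is at most*

$$2H_{\text{explore}}\big(3+\log\max\{3,\,\log(1/\delta)\}\big)+2H_{\text{verify}}\log(8/\delta).$$

*Proof of Theorem 3.* Let $N\in\{1,2,\dots,\infty\}$ be the number of rounds executed. Given that round $r$ is reached, its advice is bad with probability at most $\kappa$, and its verifier has parameter at most $\delta/2$. By Definition 2, the round therefore

- (a) stops the algorithm with probability at least $1-\kappa-\delta/2\ge 1/2$;
- (b) returns a suboptimal arm with probability at most $\kappa\delta/2$;
- (c) makes an expected number of queries that is at most

$$c(r)=H_{\text{explore}}\log(1/\kappa)+\left(H_{\text{verify}}+\kappa H_{\text{explore}}\right)\log(2r^2/\delta).$$

Item (a) says that

$$\Pr[N\ge r]\le 2\Pr[N=r]. \tag{1}$$

Summing over $r$ gives $\mathbb E[N]=\sum_r\Pr[N\ge r]\le 2$. So the algorithm stops almost surely, and by (b) it errs with probability at most $\sum_r\Pr[N\ge r]\,\kappa\delta/2\le\kappa\delta$.

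The function $c$ is nonnegative, concave and nondecreasing on $[1,\infty)$. By (c), (1) and Jensen's inequality, the expected number of queries is at most

$$\sum_r\Pr[N\ge r]\,c(r)\;\le\;2\,\mathbb E[c(N)]\;\le\;2\,c(\mathbb E[N])\;\le\;2\,c(2),$$

which is the stated bound. $\square$

Jensen's inequality is needed only to deduce $\mathbb E[\log N]\le\log 2$ from $\mathbb E[N]\le 2$. This also follows by taking expectations in $\log(N/2)\le N/2-1$.

| Step | Proof in [4] | Proof above |
|---|---|---|
| Number of rounds | A product over all earlier rounds gives the tail bound $2^{1-r}$ | Inequality (1), which concerns one round |
| Correctness | A separate argument using $\sum_r r^{-2}\le 2$ | Follows from $\mathbb E[N]\le 2$ |
| Query complexity | A series is split, and $\sum_r 2^{-r}$ and $\sum_r 2^{-r}\log(2r^2)$ are bounded | $2\,\mathbb E[c(N)]\le 2c(2)$ |
| Constant in the final bound | Unspecified | Explicit |

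Table 1: What each proof does once the one-round estimates are in place.

## 4 Application to Other Costs and Confidence Schedules

Concrete subroutines usually have an additive cost that does not depend on the confidence parameter, an extension mentioned in [4, footnote 3]. The proof above covers this case unchanged. It also shows that the factor $r^2$ in Algorithm 1 plays no role in correctness.

**Theorem 5.** *Let $0<\delta,\kappa\le1/3$ and $\alpha,G_{\text{explore}},G_{\text{verify}}\ge 0$. In Definitions 1 and 2, add $G_{\text{explore}}$ to both cost bounds involving $H_{\text{explore}}$, and add $G_{\text{verify}}$ to the one involving $H_{\text{verify}}$. Run Algorithm 1 with verification parameter $\delta/(2r^\alpha)$ in round $r$. Then it returns an optimal arm with probability at least $1-\kappa\delta$, and its expected number of queries is at most $2c_\alpha(2)$, where*

$$c_\alpha(r)=H_{\text{explore}}\log\frac1\kappa+\left(H_{\text{verify}}+\kappa H_{\text{explore}}\right)\log\frac{2r^\alpha}{\delta}+(1+\kappa)G_{\text{explore}}+G_{\text{verify}}.$$

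*Proof.* The verification parameter is still at most $\delta/2$, so (a) and (b) hold. Item (c) holds with $c_\alpha$, which is nonnegative, concave and nondecreasing on $[1,\infty)$. The proof of Theorem 3 uses nothing else. $\square$

In particular one may take $\alpha=0$ and verify with the same parameter $\delta/2$ in every round. A union bound over all potential rounds diverges for this schedule, whereas our argument counts only the rounds that are executed.

## 5 Conclusions

We proved the Explore-Verify theorem of [4] at full strength from the inequality $\Pr[N\ge r]\le 2\Pr[N=r]$. Summing it gives termination and correctness, and summing it against the concave cost bound of a round gives the query complexity. The algorithm and the assumptions on its subroutines are unchanged, so Theorem 3 can replace the original statement wherever that is used.
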